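# The minimum packet size for event-triggered stabilization of disturbed scalar linear systems over digital channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an unstable scalar linear plant with bounded disturbance, controlled over an error-free channel with unknown bounded delay. Packets have a fixed size, are acknowledged, and travel one at a time. Apart from the case of equality in our bounds, we determine the smallest packet size that keeps the state bounded and reduces the estimation error to a prescribed level at every reception. The converse covers all deterministic causal policies. The matching design uses moving thresholds and no time stamp. It saves at least one bit whenever the bound of Khojasteh, Hedayatpour, Cortés and Franceschetti is positive. It also reaches the accuracy limit imposed by the delay with a finite packet, whereas their bound diverges there. For the usual model-based estimator, we also find the exact packet size for a constant threshold, and give upper and lower bounds for all rules that trigger no later than that threshold.

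## I. Introduction

A feedback loop that contains a digital link can stabilize an unstable plant only if the link delivers information as fast as the plant creates uncertainty. Data-rate theorems make this balance precise [1], [2]; see [3] for a survey.

Under event triggering, part of the information travels in the transmission times. Kofman and Braslavsky [4] showed that, without delay, level-crossing sampling stabilizes a plant at an arbitrarily small payload rate. Encoders that exploit silence are studied in [5], and the loss of timing information caused by an unknown delay is quantified in [6]. For scalar plants with delay, conditions on the stabilizing bit rate appear in [7], [8], and conditions for containability in [9], [10].

Our starting point is the work of Khojasteh, Hedayatpour, Cortés and Franceschetti [11], which asks for a prescribed accuracy under disturbances. The plant is $\dot x=Ax+Bu+w$ with $|w|\le M$, the delay is at most $\gamma$, and the sensor transmits when the estimation error reaches a level $J$. Theorem 1 of [11] states that the error can be reduced to $\rho_0J$ at every reception with packets of $g\ge\max\{0,g_0\}$ bits, where

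$$
g_0=1+\log\frac{Ab\gamma}{\ln\big(1+(\rho_0-\mu/J)e^{-A\gamma}\big)},\qquad \mu=\frac MA(e^{A\gamma}-1),\tag{1}
$$

$b>1$ and $\rho_0J>\mu$. The journal version [12] keeps this bound. It adds the necessary condition $g\ge\log\big((1+\frac{M}{AJ})(e^{A\gamma}-1)\big)$, for the same triggering rule and $M\le AJ$. A periodic variant is given in [13]. The sufficient sizes in these three papers diverge as the target accuracy approaches $\mu$, while the necessary size stays bounded. To our knowledge, the true minimum was not known.

We show that, with one acknowledged packet in flight at a time and $g\ge1$, the critical size for every $\rho_0J\ge\mu$ is

$$
g^\star=\log\frac{e^{A\gamma}-1}{\rho_0-\mu/(2J)}.\tag{2}
$$

Every integer $g>g^\star$ suffices, with the same minimum triggering interval as in [11]. No deterministic causal policy that keeps the state bounded succeeds with $g<g^\star$, or with $\rho_0J<\mu$. We also find the threshold for packets without payload. By (2), the disturbance adds at most one bit to the critical size whenever the target is attainable at all.

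Our design lets the error exceed $J$ by a bounded amount before a transmission, and we quantify the cost of forbidding this. Fix $J>\max\{M/A,\mu\}$, use the estimator of [11], and let $\varepsilon=\rho_0J-\mu$ decrease to zero. The constant threshold then requires $\log(1/\varepsilon)+O(1)$ bits. The best rule that transmits before the error exceeds $J$ requires $\log\log(1/\varepsilon)+O(1)$ bits.

*Notation.* We write $\log$ and $\ln$ for binary and natural logarithms. For $S\subset\mathbb R$, $|S|$ is the Lebesgue outer measure. It is subadditive, and it is additive when $S$ is split at a point, so no set below needs to be measurable. We set $\operatorname{sign}(0)=1$.

## II. Problem formulation

The plant is

$$
\dot x=Ax+Bu+w,\qquad |w(t)|\le M,\tag{3}
$$

where all quantities are scalar, $A>0$, $B\ne0$, $M>0$, and $w$ is measurable. The $k$th packet is sent at time $t_s^k$ and arrives intact at time $t_c^k=t_s^k+\Delta_k$. The delay $\Delta_k$ is any number in $[0,\gamma]$, with $\gamma>0$. Each packet is one of $N=2^g$ symbols, where $g\ge0$ is an integer.

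The controller keeps an estimate $\hat x$, with error $z=x-\hat x$. Both ends know $\hat x(0)$, and $|z(0)|<J$. A *realization* is a choice of $x(0)$, $w$ and the delays.

As in [12], clocks are synchronized, the sensor learns each reception time, and a packet is sent only after the previous one has arrived. A *policy* consists of deterministic causal rules of the following kind.

- Whether packet $k$ is sent at time $t$, and its content, depend only on $x$ over $[0,t]$ and on the first $k-1$ receptions.
- The input and the estimate at time $t$ depend only on the packets and reception times up to $t$.

The input is locally integrable, and finitely many packets are sent in any bounded interval. We write $t_s^k=\infty$ if packet $k$ is never sent.

Given $0<\rho_0<1$, put

$$
a=e^{A\gamma},\quad m=\frac MA,\quad \mu=m(a-1),\quad r=\rho_0J,\quad T=\frac1A\ln\frac{J+m}{r+m}.
$$

The requirements are that, in all realizations,

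- **(R1)** $|z(t_c^{k+})|\le r$ at every reception;
- **(R2)** $t_s^{k+1}\ge t_c^k+T$ for every $k$;
- **(R3)** $|x(t)|\le\kappa$ for $t\ge T_0$, with $\kappa$ and $T_0$ independent of the realization.

Requirements (R1) and (R3) correspond to Theorems 1 and 2 of [11]. Requirement (R2) is the estimate behind Lemma 2 of [11], since $T$ is the shortest time in which a solution of $\dot z=Az+w$ can grow from $r$ to $J$.

Our designs use the estimator of [11],

$$
\dot{\hat x}=A\hat x+Bu\ \text{ between receptions},\qquad \hat x(t_c^+)=\hat x(t_c)+\bar z(t_c),\tag{4}
$$

where $\bar z(t_c)$ is the decoder's estimate of $z(t_c)$. The input is $u=-F\hat x$ with $A-BF<0$. Then $\dot z=Az+w$ between receptions, and the sensor can compute $z$ by running a copy of (4). Since $\dot x=(A-BF)x+BFz+w$, any uniform bound on $z$ implies (R3). The converse in Section IV assumes neither (4) nor linear feedback.

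For $r\ge\mu$ we also define

$$
\ell=\frac{2(r-\mu)}a,\qquad H=\frac{2r-\mu}{a-1}=m+\frac{a\ell}{a-1}.\tag{5}
$$

In this notation, $g^\star=\log(2J/H)$.

## III. Control design

The design rests on the one-bit level-crossing idea of [4]. A crossing of the level $H$ can be decoded with accuracy $r$ without knowing when it occurred. This remains true after adding a known solution of $\dot z=Az$ to the level. We use the payload to name that solution.

**Theorem 1.** *Consider the model of Section II with plant (3) and estimator (4), and let $r\ge\mu$. There is a policy satisfying (R1)–(R3) in each of the following cases:*

1. *$g\ge1$ and $g>g^\star$;*
2. *$g=0$ and $(a-1)J<r-\mu$.*

*Proof.* We argue by induction over transmissions. Let $t_0=0$ for the first packet, and $t_0=t_c^k+T$ for packet $k+1$. The sensor is silent from $t_c^k$ until $t_0$. By the initial condition, or by (R1) at the previous reception, $|z(t_0)|\le J$. Write $E(t)=e^{A(t-t_0)}$.

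*Encoding in case 1.* Let $h=2J/N$, so that $h<H$. Divide $[-J,J]$ into $N/2$ cells of length $2h$, and let $c$ be the center of a cell containing $z(t_0)$. The sensor transmits at the first $t\ge t_0$ such that

$$
|z(t)-cE(t)|\ge H-(H-h)E(t).\tag{6}
$$

It sends the index of the cell and $\sigma=\operatorname{sign}(z(t_s)-cE(t_s))$, which takes $g$ bits.

The right side of (6) starts at $h$ and vanishes when $E=H/(H-h)$. Hence the transmission occurs by that time, and by continuity (6) holds with equality at $t_s$. With $\nu=c-\sigma(H-h)$, this reads

$$
z(t_s)=\sigma H+\nu E(t_s).\tag{7}
$$

*Encoding in case 2.* Let $\sigma=1$ and $\nu=J-H$. The sensor transmits at the first $t\ge t_0$ with $z(t)\ge H+\nu E(t)$. This threshold starts at $J$. The hypothesis is equivalent to $H-m>2J$, and $z(t)\ge m-(J+m)E(t)$. Hence the transmission occurs no later than the time when $E=(H-m)/(H-m-2J)$. Again (7) holds.

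*Decoding.* In both cases the controller knows $t_0$, $\sigma$ and $\nu$. The function $\zeta=\sigma(z-\nu E)$ satisfies $\dot\zeta=A\zeta+\sigma w$ and $\zeta(t_s)=H$. Since $H\ge m$, every delay $\Delta\in[0,\gamma]$ gives

$$
H\le(H-m)e^{A\Delta}+m\le\zeta(t_c)\le(H+m)e^{A\Delta}-m\le Ha+\mu=H+2r.
$$

Therefore the choice $\bar z(t_c)=\nu E(t_c)+\sigma(H+r)$ yields (R1).

Requirement (R2) holds by construction. The time from $t_0$ to the next reception is uniformly bounded, so $z$ is uniformly bounded and (R3) follows. ∎

The next result compares this design with (1). It also bounds the information transmission rate $R_s$, the limit superior of the number of bits sent up to time $t$ divided by $t$.

**Corollary 1.** *The policy of Theorem 1 has $R_s\le g/T$. If $r>\mu$, then*

$$
g_0-g^\star>1+\log\frac{A\gamma}{1-e^{-A\gamma}}+\log\frac{2r-\mu}{2r-2\mu},\tag{8}
$$

*and for every integer $g\ge\max\{1,g_0\}$, requirements (R1)–(R3) can be met with $g-1$ bits.*

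*Proof.* The rate bound follows from (R2). Using $b>1$ and $\ln(1+v)<v$ in (1) gives

$$
g_0>1+\log\frac{A\gamma aJ}{r-\mu}.
$$

Subtracting $g^\star$ gives (8). Both logarithms in (8) are positive, so case 1 of Theorem 1 applies to $g-1$ when $g\ge2$. If $g=1\ge g_0$, then $(a-1)J<A\gamma aJ<r-\mu$, and case 2 applies. ∎

The sufficient rate in [11, Corollary 1] is $\max\{0,g_0\}/T$ with the same $T$, so the saving carries over to the rate. The right side of (8) is unbounded both for large delays and as $r\downarrow\mu$.

*Remark 1.* In case 1, on $[t_0,t_s]$ we have $|z|\le(J-h)E+H-(H-h)E$. This bound is affine in $E\in[1,H/(H-h)]$, so

$$
|z|\le\max\Big\{J,\ \frac{(J-h)H}{H-h}\Big\}.
$$

If $g\ge g^\star+1$, then $h\le H/2$, and the error stays within $2J$ until each transmission.

## IV. Necessary packet size

We now fix an arbitrary policy. A *history* is a list of the first $k\ge0$ packets and reception times that occurs in some realization. Given a history, the input is a fixed function of time until the next reception. Subtracting from $x$ a fixed undisturbed solution with this input gives a variable $y$ with $\dot y=Ay+w$. Under (4) we take $y=z$.

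An *event* is a pair $(s,y)$, consisting of the next triggering time and the value of $y$ at that time. If the packet arrives at $t\in[s,s+\gamma]$, then $y(t)$ can be any point of the interval

$$
ye^{A(t-s)}+m\big(e^{A(t-s)}-1\big)[-1,1].\tag{9}
$$

For a packet $p$, let $S_p(t)$ be the union of the intervals (9) over all events that follow the given history, send $p$, and have $t-\gamma\le s\le t$.

The controller cannot distinguish the points of $S_p(t)$. Hence (R1) at the next reception requires $\operatorname{diam}S_p(t)\le2r$ for all $p$ and $t$. Conversely, if this holds, decoding to the midpoint of the convex hull of $S_p(t)$ achieves (R1).

Call two events $(s,y)$ and $(s+d,y')$, with $d\ge0$, *compatible* if $d>\gamma$ or

$$
|y-y'e^{-Ad}|\le\ell+m(1-e^{-Ad}).\tag{10}
$$

**Lemma 1.** *Let $r\ge\mu$. Then $\operatorname{diam}S_p(t)\le2r$ for all $t$ if and only if the events that send $p$ are pairwise compatible.*

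*Proof.* Each interval (9) has length at most $2\mu\le2r$. Two events contribute at a common time only if $d\le\gamma$. In that case, the distance between the centers of their intervals plus the two half-lengths equals

$$
e^{A(t-s)}\big(|y-y'e^{-Ad}|+m+me^{-Ad}\big)-2m.
$$

This is largest at $t=s+\gamma$. Since $(2r+2m)/a=\ell+2m$, its value there is at most $2r$ exactly when (10) holds. ∎

The volume argument for data-rate theorems [2], [3] bounds what a packet can describe by $|S_p(t)|$, which is not sharp here. Instead, we count separately the trajectories driven by $w\equiv-M$ and by $w\equiv M$. After an event, these follow the left and right endpoints of (9). Let $S_p^-(t)$ and $S_p^+(t)$ be the sets of left and right endpoints of the intervals that form $S_p(t)$. The next lemma limits their combined measure.

**Lemma 2.** *Let $r\ge\mu$. If the events that send $p$ are pairwise compatible and $|S_p(t)|\le V$, then*

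$$
|S_p^-(t)|+|S_p^+(t)|\le V+\beta(V+2m),\qquad \beta=\frac{\ell}{\ell+2m}=\frac{r-\mu}{r+m}.
$$

*Proof.* Drop $p$ and $t$, and assume $S\neq\emptyset$. Let $\alpha=\inf S^+$ and $\omega=\sup S^-$. Then $S^+\subset S\cap[\alpha,\infty)$ and $S^-\subset S\cap(-\infty,\omega]$. If $\omega\le\alpha$, the sum of their measures is at most $V$. Otherwise it is at most $V+|S\cap[\alpha,\omega]|$.

Take $\alpha'\in S^+$ and $\omega'\in S^-$ with $\alpha'<\omega'$, and put $X=|S\cap[\alpha',\omega']|$. These points come from two intervals $[\alpha'-2h_1,\alpha']$ and $[\omega',\omega'+2h_2]$ of the form (9). Let $h=\max\{h_1,h_2\}$. Both intervals lie in $S$, so

$$
X\le V-2h.\tag{11}
$$

The longer interval belongs to the earlier event, whose time $s$ satisfies $e^{A(t-s)}=1+h/m$. Multiplying (10) by this factor shows that the two centers are at most $\ell(1+h/m)+|h_1-h_2|$ apart. Their distance equals $\omega'-\alpha'+h_1+h_2$. Hence

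$$
X\le\omega'-\alpha'\le\ell(1+h/m).\tag{12}
$$

Adding $\ell$ times (11) to $2m$ times (12) gives $X\le\beta(V+2m)$. Now let $\alpha'\to\alpha$ and $\omega'\to\omega$. ∎

We next follow the trajectories on which the sensor remains silent. Given a history and a time $t_0$ no earlier than its last reception, let $U_j$ be the set of values $y(t_0+j\gamma)$ over the realizations with that history and $t_s^{k+1}\ge t_0+j\gamma$. Each $U_j$ is bounded. With $n_0=\min\{N,2\}$, define

$$
\Psi(V)=2n_0V+(N-n_0)\big(V+\beta(V+2m)\big)-4\mu.
$$

**Lemma 3.** *Let $r\ge\mu$ and assume (R3). Suppose that, after the given history, events that send the same packet are compatible, and $|S_p(t)|\le V$ for all $p$ and $t$. Then $2(a-1)|U_0|\le\Psi(V)$.*

*Proof.* Suppose $U_j\ne\emptyset$, and let $t=t_0+(j+1)\gamma$. For each point of $U_j$, fix a realization that produces it. We alter its disturbance after $t-\gamma$ and give the next packet the delay $\gamma$. By causality this packet is still not sent before $t-\gamma$, so it does not arrive before $t$.

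First continue each $\xi\in U_j$ with $w\equiv M$, so that $y(t)=a\xi+\mu$. If nothing is sent in $[t-\gamma,t)$, then $y(t)\in U_{j+1}$. If $p$ is sent, then $y(t)\in S_p^+(t)$.

Next, given $\epsilon>0$, choose $\xi_-\in U_j$ with $\xi_-\le\inf U_j+\epsilon$. Let $p_-$ be the packet sent in $[t-\gamma,t)$ when $\xi_-$ is continued with $w\equiv-M$. If there is none, choose $p_-$ arbitrarily.

Continue $\xi_-$ with $w=-M$ up to a switching time and with $w=M$ afterwards. As the switching time varies, $y(t)$ fills $[a\xi_--\mu,a\xi_-+\mu]$. If nothing is sent before $t$, then $y(t)\in U_{j+1}$. Otherwise there are two possibilities. A packet sent no later than the switch is $p_-$, and then $y(t)\in S_{p_-}(t)$. A packet $p$ sent after the switch gives $y(t)\in S_p^+(t)$.

The values of $y(t)$ obtained in these two ways have outer measure at least $a(|U_j|-\epsilon)+2\mu$. Therefore

$$
a(|U_j|-\epsilon)+2\mu\le|U_{j+1}|+|S_{p_-}(t)|+\sum_{p\ne p_-}|S_p^+(t)|.
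$$

By symmetry, the same inequality holds with the sets $S_p^-(t)$ and some exceptional packet $p_+$.

Add the two inequalities, and choose $n_0$ packets that include $p_-$ and $p_+$. Each of these contributes at most $2V$, and Lemma 2 bounds the contribution of every other packet. Letting $\epsilon\to0$ gives

$$
|U_{j+1}|\ge a|U_j|-\Psi(V)/2.
$$

If $2(a-1)|U_0|>\Psi(V)$, this recursion forces $|U_j|\to\infty$. But (R3) gives $\operatorname{diam}U_j\le2\kappa$ for all large $j$. ∎

We can now prove the converse. Its second part shows that the bound persists in steady state, even if the initial state is known.

**Theorem 2.** *Consider the model of Section II with plant (3), and the condition*

$$
r\ge\mu\quad\text{and}\quad
\begin{cases}g\ge g^\star&\text{if }g\ge1,\\ (a-1)J\le r-\mu&\text{if }g=0.\end{cases}\tag{13}
$$

1. *If some policy satisfies (R1) and (R3), then (13) holds.*
2. *If a policy satisfies (R2) and (R3) and (13) fails, then from every initial state there is a realization with $|z(t_c^{k+})|>r$ for infinitely many $k$.*

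*Proof.* We begin with two observations.

First, under (R3) every history is followed by another packet in some realization. Otherwise the input would be fixed forever, and the continuations $w\equiv\pm M$ would separate without bound. With delay $\gamma$, that packet produces an interval (9) of length $2\mu$. So (R1) at the next reception requires $r\ge\mu$.

Second, for $r\ge\mu$ we have $\beta(2r+2m)=2(r-\mu)$. Thus $\Psi(2r)=2N(2r-\mu)$ if $N\ge2$, and $\Psi(2r)=4(r-\mu)$ if $N=1$. The second half of (13) is therefore equivalent to

$$
\Psi(2r)\ge4(a-1)J.\tag{14}
$$

*Part 1.* Apply Lemmas 1 and 3 to the empty history, with $t_0=0$, $|U_0|=2J$ and $V=2r$. This gives (14).

*Part 2.* Fix the initial state. A *prefix* is the part of a realization up to one of its receptions, or the initial state alone. Call a prefix *safe* if, in all its extensions, (R1) holds at every later reception.

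If no prefix is safe, we can repeatedly extend a prefix up to a further violation. By (R2) the reception times tend to infinity, so these prefixes define a realization with infinitely many violations. It thus suffices to show that the existence of a safe prefix implies (13).

Restrict all the preceding definitions to the extensions of a safe prefix. The lemmas and the first observation remain valid, because their proofs alter realizations only after the last reception of the history. In particular, $r\ge\mu$.

For each history strictly longer than the prefix, let $Y$ be the set of possible states at its last reception. Let $V$ be the supremum of $|Y|$ over these histories. Then $0\le V\le2r$. Every nonempty $S_p(t)$ is a translate of such a set $Y$, so $|S_p(t)|\le V$.

Take one of these histories, and let $t_0=t_c^k+T$. By (R2), $U_0$ is a translate of $e^{AT}Y+m(e^{AT}-1)[-1,1]$. Adding an interval to a nonempty bounded set increases its outer measure by at least the length of the interval. Hence

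$$
|U_0|\ge(|Y|+2m)e^{AT}-2m.
$$

Lemma 3 and a supremum over histories now give $f(V)\ge0$, where

$$
f(v)=\Psi(v)-2(a-1)\big((v+2m)e^{AT}-2m\big).
$$

The function $f$ is affine, with

$$
f(2r)=\Psi(2r)-4(a-1)J,\qquad f(0)=2m\beta(N-n_0)-4\mu e^{AT}.
$$

Suppose that (14) fails, so $f(2r)<0$. If $N\le2$, then clearly $f(0)<0$. If $N>2$, then $N<2J(a-1)/(2r-\mu)$, and so

$$
\beta N\le\frac{(a-1)J}{r+m}\cdot\frac{2(r-\mu)}{2r-\mu}\le(a-1)e^{AT}.
$$

This gives $f(0)\le-2\mu e^{AT}<0$. In both cases $f<0$ on $[0,2r]$, which contradicts $f(V)\ge0$. ∎

Theorems 1 and 2 differ only in whether the inequality after the brace in (13) is strict. They also give the best accuracy for a given packet size and waiting time.

**Corollary 2.** *Fix an integer $g\ge1$ and $T>0$, and for $r>0$ set $J=(r+m)e^{AT}-m$. If $2^g\le(a-1)e^{AT}$, then (R1)–(R3) cannot be met for any $r$. Otherwise, the infimum of the values $r$ for which they can be met is*

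$$
\mu\,\max\Big\{1,\ \frac{2^{g-1}+e^{AT}-1}{2^g-(a-1)e^{AT}}\Big\}.
$$

*Proof.* The inequality $g\ge g^\star$ is equivalent to $r\big(2^g-(a-1)e^{AT}\big)\ge\mu\big(2^{g-1}+e^{AT}-1\big)$, and likewise for strict inequality. Apply Theorems 1 and 2. ∎

## V. Constrained triggering

In this section the estimator is (4), $r\ge\mu$, and $J>H$. The last assumption is equivalent to $g^\star>1$, and it implies $J>m$.

### A. Constant threshold

We first keep the triggering rule of [11] and optimize over all encoders and decoders. Lemma 1 turns this into a problem of coloring the time axis. The cyclic coloring and the density count below are standard for distance graphs and for sets with missing differences [14], [15].

Define

$$
\delta=-\frac1A\ln\Big(1-\frac{\ell}{J-m}\Big).
$$

By (5) and $J>H$, we have $0\le\delta<\gamma$.

**Theorem 3.** *Consider plant (3) and estimator (4) with $r\ge\mu$ and $J>H$. Suppose the sensor transmits when $|z|$ reaches $J$. If $r>\mu$, then (R1)–(R3) can be met if and only if*

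$$
2^g\ge2(1+\gamma/\delta).
$$

*If $r=\mu$, no finite packet size achieves (R1).*

*Proof.* All events have the form $(s,\pm J)$. Consider two of them, separated in time by $d\le\gamma$. If their signs agree, (10) reads $(J-m)(1-e^{-Ad})\le\ell$, that is, $d\le\delta$. If their signs differ, (10) fails, because

$$
J(1+e^{-Ad})>\frac{2r-\mu}{a}=\ell+m(1-1/a).
$$

*Sufficiency.* Send the sign and $\lfloor t_s/\delta\rfloor$ modulo $N/2$. Two events with the same packet have the same sign. They are either less than $\delta$ apart or more than $(N/2-1)\delta\ge\gamma$ apart. Lemma 1 gives (R1), and (R2) follows from the definition of $T$. Finally $|z|\le Ja+\mu$, which gives (R3).

*Necessity.* Fix an integer $q\ge1$, and let $n=\lfloor q\delta/\gamma\rfloor<q$. For each $i\ge1$, both events $(i\gamma/q,\pm J)$ occur as first events, with $w\equiv0$ and $z(0)=\pm Je^{-Ai\gamma/q}$. Let $Z_p$ be the set of $i$ for which one of these two realizations sends $p$.

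By Lemma 1, each $i$ lies in two different sets $Z_p$. Also, no two elements of one $Z_p$ differ by a number in $\{n+1,\dots,q\}$.

Let $i\in Z_p$. Then $Z_p$ contains none of $i+n+1,\dots,i+q-1$, and at most one member of each pair $\{i+j,i+j+q\}$ with $0\le j\le n$. So it contains at most $n+1$ of the $q+n+1$ consecutive integers starting at $i$. Covering $Z_p$ greedily by such blocks bounds its upper density by $(n+1)/(q+n+1)$. Hence

$$
N\ge2\Big(1+\frac q{n+1}\Big).
$$

As $q\to\infty$, the right side tends to $2(1+\gamma/\delta)$ if $\delta>0$, and to infinity if $\delta=0$. ∎

Thus the divergence of (1) as $r\downarrow\mu$ is caused by the triggering rule, and no encoder can remove it.

### B. Triggering within the same error bound

We now allow any triggering rule, but retain one more property of the constant threshold:

- **(R4)** $|z(t)|\le J$ from time $0$, and from each reception, up to and including the next triggering time.

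This implies $|z|\le Ja+\mu$ at all times, which is the worst-case bound in [12, Lemma 1]. For $r>\mu$, put

$$
\eta=\frac mJ,\qquad\Gamma=\frac{1+\eta}{1-\eta},\qquad\lambda=\frac{\mu}{2(r-\mu)},\qquad K=\frac{\ln(1+\lambda)}{\ln\Gamma}.
$$

Note that $\lambda\ell=\mu/a$.

**Theorem 4.** *Consider plant (3) and estimator (4) with $r>\mu$ and $J>H$. Requirements (R1)–(R4) can be met if $2^g\ge8K+4$. Every policy satisfying (R1) and (R4) has $2^g\ge4\lfloor K\rfloor$.*

*Proof of sufficiency.* Here $g\ge3$ and $n=2^{g-3}\ge K+\frac12$. Since $\Gamma\ge(1+\eta)^2$, we have $\Gamma^n\ge(1+\lambda)(1+\eta)$.

Let $\phi(\xi)=\ell+\eta(J-\xi)$. Define centers $c_0,\dots,c_{n-1}$ by $\phi(c_i)=\ell(1+\lambda)\Gamma^{-i}$, so that $c_i\ge c_0=J/a$. The $i$th cell is

$$
\{\xi:|\xi-c_i|\le\phi(c_i)\}=\{\xi:(1-\eta)\phi(c_i)\le\phi(\xi)\le(1+\eta)\phi(c_i)\}.
$$

Consecutive cells are adjacent, and together they contain every $\xi$ with $\ell\le\phi(\xi)\le(1+\eta)(1+\lambda)\ell$. Since $\phi(J)=\ell$ and $\phi((J-\mu)/a)=\ell+(1+\eta)\lambda\ell$, they cover $[(J-\mu)/a,\,J]$.

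Define $t_0$ as in Theorem 1, and divide the time after $t_0$ into half-open slots of length $\gamma$. Suppose that $|z|\le J$ at the start of a slot and that the packet has not yet been sent. Let $s\in[0,\gamma)$ denote time within the slot.

If $|z|\le(J-\mu)/a$ at $s=0$, the sensor stays silent, and $|z|\le J$ throughout the slot. Otherwise, assume by symmetry that $z>0$ at $s=0$, and let $c$ be the center of a cell containing this value. The sensor transmits at the first $s\in[0,\gamma)$, if there is one, with

$$
|z-ce^{As}|\ge\theta(s):=m-\eta ce^{As}.
$$

The packet contains the index of the cell and three more bits: the sign of $z$ at the start of the slot, the sign $\sigma$ of $z-ce^{As}$, and the parity of the slot. The parity bit is borrowed from [6], [12].

Unless the packet is sent at $s=0$, we have $|z-ce^{As}|\le\theta(s)$ until the transmission or the end of the slot. In particular $\theta(s)\ge0$, so $ce^{As}\le J$ and

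$$
|z|\le(1-\eta)ce^{As}+m\le J.
$$

This proves (R4).

Since $\theta(0)=\phi(c)-\ell$, at a transmission we have $\sigma(z-ce^{As})=\theta(s)+\epsilon$ with $0\le\epsilon\le\ell$. Equivalently,

$$
z=(1-\sigma\eta)ce^{As}+\sigma(m+\epsilon).
$$

For two events in one slot with the same packet, the left side of (10) is therefore $|m(1-e^{-Ad})+\epsilon-\epsilon'e^{-Ad}|$, so they are compatible. Events in distinct slots of equal parity are more than $\gamma$ apart. Lemma 1 gives (R1), and (R2) and (R3) follow as before.

*Proof of necessity.* Let $n=\lfloor K\rfloor$, and assume $n\ge1$. We construct $4n$ pairwise incompatible first events. Up to the first transmission, define

$$
\tau=m(1-e^{-As}),\qquad P=J-z(s)e^{-As}-\tau,\qquad Q=P+2\tau.
$$

Initially $P=Q=J-z(0)$. The disturbance $w\equiv M$ keeps $Q$ constant, and $w\equiv-M$ keeps $P$ constant. The inequality $z(s)\le J$ gives

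$$
P\le Q\le\Gamma P,\qquad Q\ge(J+m)(1-e^{-As}).\tag{15}
$$

Consider two events before time $\gamma$. If they are compatible, (10) gives $|ye^{-As}-y'e^{-As'}|-|\tau-\tau'|\le\ell$. The left side is at least $\min\{P'-P,\,Q'-Q\}$. So the events are incompatible whenever both differences exceed $\ell$.

Choose $v_1>0$ and $\ell'>\ell$, and set $v_{i+1}=\Gamma(v_i+2\ell')$. For $i=1,\dots,n$, list the following two realizations. By (15), the stated bounds hold up to the first transmission.

- $z(0)=J-v_i$ and $w\equiv M$. Then $Q=v_i$ and $v_i/\Gamma\le P\le v_i$.
- $z(0)=J-v_i-\ell'$ and $w\equiv-M$. Then $P=v_i+\ell'$ and $v_i+\ell'\le Q\le\Gamma(v_i+\ell')$.

From each entry of this list to the next, both $P$ and $Q$ increase by at least $\ell'$.

In the limit $v_1\to0$ and $\ell'\to\ell$, we have $v_i=\frac{(1+\eta)\ell}{\eta}(\Gamma^{i-1}-1)$. As $\Gamma^n\le1+\lambda$, the limiting values satisfy

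$$
\Gamma(v_n+\ell)<v_{n+1}\le\frac{(1+\eta)\lambda\ell}{\eta}=(J+m)(1-1/a)=:Q^*.
$$

We can therefore fix $v_1$ and $\ell'$ so that $Q<Q^*$ for all entries. Since $Q^*=J-(J-\mu)/a<J-\ell/2$, all the initial errors lie in $(0,J)$. By (15), all $2n$ realizations transmit before time $\gamma$.

Repeat the construction with $z$ and $w$ negated. This reflection acts on the coordinates as $(P,Q)\mapsto(2J-Q,2J-P)$. The new $2n$ events are thus pairwise incompatible and have $P,Q>J+\ell/2$, while the original ones have $P,Q<J-\ell/2$. All $4n$ events are pairwise incompatible, and by Lemma 1 they need distinct packets. ∎

For $K\ge1$, the two bounds on $2^g$ differ by a factor of at most five.

Now fix $J>\max\{m,\mu\}$ and let $\varepsilon=r-\mu\downarrow0$. Then $H\to m$, $\delta=\Theta(\varepsilon)$ and $K=\Theta(\ln(1/\varepsilon))$. The minimum packet size is therefore

- $\log(1/\varepsilon)+O(1)$ for the constant threshold;
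- $\log\log(1/\varepsilon)+O(1)$ under (R4);
- bounded without (R4), by Theorem 1.

## VI. Numerical example

We evaluate the formulas for the unstable mode of the inverted pendulum in [11], with the parameters of Figure 2 of that paper: $A=5.5651$, $M=0.2$, $\rho_0=0.1$, $b=1.0001$ and $J=\mu/\rho_0+0.1$. The entries are packet sizes in bits.

| Delay bound $\gamma$ (seconds) | 0.1 | 0.2 | 0.5 |
|---|---|---|---|
| Sufficient size (1) from [11], [12] | 7 | 10 | 16 |
| Minimum for the constant threshold (Theorem 3) | 6 | 9 | 15 |
| Range for the minimum under (R4) (Theorem 4) | 4–6 | 7–8 | 11–12 |
| Minimum over all policies (Theorems 1 and 2) | **4** | **6** | **9** |

Within each column, all designs have the same accuracy $r$ at receptions and the same waiting time $T$. For $\gamma=0.5$ we have $T\approx0.404$ seconds, and the guaranteed rate $g/T$ falls from about $39.6$ to $22.3$ bits per second.

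## VII. Conclusions

For a disturbed scalar plant and a channel with bounded delay that carries one acknowledged packet at a time, we have identified the critical packet size for a prescribed accuracy at receptions. With moving thresholds, a finite packet attains the accuracy $\mu$, which no packet size can improve. With a constant threshold $J>M/A$, no finite packet attains it.

We have not settled the equality case between Theorems 1 and 2, or the exact constant in Theorem 4. Our converse concerns the packet size, so the least long-run average rate at a prescribed accuracy also remains open, as does the extension to several unstable modes.

## References

[1] W. S. Wong and R. W. Brockett, "Systems with finite communication bandwidth constraints II: Stabilization with limited information feedback," *IEEE Trans. Autom. Control*, 1999.

[2] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, 2004.

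[3] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, 2007.

[4] E. Kofman and J. H. Braslavsky, "Level crossing sampling in feedback stabilization under data-rate constraints," *IEEE Conf. Decision and Control*, 2006.

[5] J. Pearson, J. P. Hespanha, and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Autom. Control*, 2017.

[6] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Trans. Autom. Control*, 2020. arXiv:1609.09594.

[7] Q. Ling, "Bit rate conditions to stabilize a continuous-time scalar linear system based on event triggering," *IEEE Trans. Autom. Control*, 2017.

[8] Q. Ling, "Necessary and sufficient bit rate conditions to stabilize a scalar continuous-time LTI system based on event triggering," *IEEE Trans. Autom. Control*, 2021.

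[9] S. Linsenmayer, R. Blind, and F. Allgöwer, "Delay-dependent data rate bounds for containability of scalar systems," *IFAC-PapersOnLine*, 2017.

[10] S. Linsenmayer, H. Ishii, and F. Allgöwer, "Containability with event-based sampling for scalar systems with time-varying delay and uncertainty," *IEEE Control Syst. Lett.*, 2018.

[11] M. J. Khojasteh, M. Hedayatpour, J. Cortés, and M. Franceschetti, "Event-triggered stabilization of disturbed linear systems over digital channels," *Conf. Information Sciences and Systems*, 2018. arXiv:1801.08704.

[12] M. J. Khojasteh, M. Hedayatpour, J. Cortés, and M. Franceschetti, "Exploiting timing information in event-triggered stabilization of linear systems with disturbances," *IEEE Trans. Control Netw. Syst.*, 2021. arXiv:1805.01969.

[13] M. J. Khojasteh, M. Hedayatpour, and M. Franceschetti, "Theory and implementation of event-triggered stabilization over digital channels," 2019. arXiv:1904.05016.

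[14] R. B. Eggleton, P. Erdős, and D. K. Skilton, "Colouring the real line," *J. Combin. Theory Ser. B*, 1985.

[15] D. G. Cantor and B. Gordon, "Sequences of integers with missing differences," *J. Combin. Theory Ser. A*, 1973.
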